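\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof of Convergence and Error Bounds for the Catching-Up
Algorithm with Approximate Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Saoud analyzed a catching-up algorithm with approximate projections
for differential inclusions with a maximally monotone operator. They proved
convergence along subsequences and, under a one-sided Lipschitz condition,
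an error bound $O(\sqrt{\bar h+E})$ in terms of the mesh size $\bar h$ and
an accumulated tolerance $E$. We give a shorter, self-contained proof of
both statements and of the accompanying confinement and well-posedness
results. The error bound comes from comparing the solution with the
predictor before it is projected, so that neither a discrete normal vector
nor a differential inclusion for the interpolant is needed. Convergence
follows from the Arzel\`a--Ascoli theorem and one averaging argument. The
proofs give smaller constants, replace $E\to0$ by a weaker and sharp
condition, and need no pointwise threshold on the tolerances over a finite
horizon.
\end{abstract}

\noindent\textbf{AMS classification.} Primary 34A60; Secondary 47H05, 65L20, 65L70.

\section{Introduction}\label{sec:intro}

\subsection{Background}

Evolutions driven by maximally monotone operators are classically
approximated by resolvent steps~\cite{Brezis}. For a normal cone the
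resolvent is a projection, and one obtains Moreau's catching-up
algorithm~\cite{Moreau}. Error bounds of order one half are known for
resolvent schemes~\cite{BS}, for Euler's method under one-sided Lipschitz
and continuity conditions~\cite{DF}, and for sweeping processes with
inequality constraints~\cite{BV}. Catching-up algorithms with inexact
projections are analyzed in~\cite{GV,GLV} for moving sets in Hilbert spaces.

For a fixed convex set in $\R^n$, Cao and Saoud~\cite{CS} allow nonuniform
meshes, unevenly distributed projection errors, and fields of superlinear
growth. Like~\cite{BV,GV,GLV}, they first show that the interpolant of the
iterates solves a perturbed inclusion, and then estimate the terms of that
inclusion. The purpose of this note is to reach their results by a more
direct route.

\subsection{The inclusion and its discretization}

Let $C\subset\R^n$ be nonempty, closed and convex, and let
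$F:C\rightrightarrows\R^n$. A solution of
\begin{equation}\tag{$P$}\label{P}
\dot x(t)\in F(x(t))-N_C(x(t))
\end{equation}
is a locally absolutely continuous curve in $C$ that satisfies the inclusion
almost everywhere. Section~\ref{sec:setting} recalls how the inclusion
$\dot x\in f(x)-A(x)$, with $A$ maximally monotone, takes this form.

Given steps $h_k>0$, tolerances $\varepsilon_k\ge0$ and $x_0\in C$, a
\emph{run} is a sequence of nodes $x_k\in C$ such that
\begin{equation}\label{eq:scheme}
y_{k+1}=x_k+h_kw_k,\qquad w_k\in F(x_k),\qquad
\|x_{k+1}-y_{k+1}\|^2\le d_C(y_{k+1})^2+\varepsilon_k .
\end{equation}
Put $t_k:=\sum_{i<k}h_i$. A run on $[0,T]$ ends at $t_N=T$, and $X$ denotes
its piecewise affine interpolant, with $X(t_k)=x_k$. For such a run we set
\[
\bar h:=\max_k h_k,\qquad
S:=\sum_k\sqrt{\varepsilon_k},\qquad
E:=\sum_k\frac{\varepsilon_k}{h_k},\qquad
Q:=\max_k\frac{\varepsilon_k}{h_k^2}.
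\]
The budgets $E$ and $Q$ are those of~\cite{CS}. We work with $S$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:SE}
S\le\sqrt{TE}.
\end{equation}

\subsection{Main results}

The main result of~\cite{CS} has two parts, both concerning runs whose nodes
stay in a compact convex set $K\subset C$. The first is convergence to a
solution along subsequences as $\bar h\to0$ and $E\to0$
\cite[Theorem~5.4]{CS}. The second is the error bound
\cite[Theorem~6.1]{CS}. Theorems~\ref{thm:conv} and~\ref{thm:rate} below
contain them. If $F$ is bounded by $M$ and one-sided Lipschitz with constant
$\ell\ge0$ on $K$, and $x$ is a solution in $K$, our bound is
\[
\|X-x\|_\infty\le e^{\ell T}\Bigl(\|x_0-x(0)\|+S
+3M\bigl(\textstyle\sum_kh_k^2\bigr)^{1/2}\Bigr).
\]

In~\cite{CS}, the velocity $\dot X$ is split into a drift, a normal vector
and a residual. The first two are based at different points, whose distances
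to $X(t)$ must be controlled. Four energy terms are then estimated against
an auxiliary solution started at $x_0$. We avoid all of this by never
differentiating $X$. Since $x(t_{k+1})$ lies in $C$, the correction step
increases the distance to it by at most $\sqrt{\varepsilon_k}$, so only the
predictor has to be compared with $x$. The predictor ignores the constraint
and is not a consistent approximation of~\eqref{P}. However, the reaction it
omits has a favorable sign when tested against $x_k\in C$. One integration
over a cell and a scalar induction finish the proof.

For convergence, \cite{CS} uses a modulus of continuity for $X$,
weak-$*$ compactness, a countable dense subset of $C$ for the normal term,
and Mazur's lemma for the drift. We take limits of the Lipschitz primitives
of these two terms and identify both derivatives at once by averaging.

Section~\ref{sec:bounds} supplies the set $K$ under linear growth or
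dissipativity, and Corollaries~\ref{cor:wp} and~\ref{cor:rate} give the
resulting global statements. In the dissipative case they dispense with the
threshold on $Q$ assumed in \cite[Corollaries~5.6 and~6.2]{CS}. No result
of~\cite{CS} is used without proof.

Several ingredients have a history. Removing a projection by
nonexpansiveness is the usual quasi-Fej\'er argument of
optimization~\cite{Combettes}, and it is also used for bound-preserving time
stepping~\cite{KS}. Bounds involving $(\sum h_k^2)^{1/2}$ and summed errors
go back to Kobayashi~\cite{Kobayashi} for implicit schemes; see~\cite{CP}
for forward--backward schemes with a cocoercive forward part. Identifying a
limit by averaging is the method of Filippov~\cite[\S7]{Filippov}, and it is
applied to the normal cone of a box in~\cite[Proposition~3.2]{BM}. The
short arguments for the first bound in Lemma~\ref{lem:proj}, for
Lemmas~\ref{lem:speed} and~\ref{lem:raw}, for Proposition~\ref{prop:bounds}
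and for uniqueness are essentially those of~\cite{CS}, and
Theorem~\ref{thm:conf} refines their induction.

Sections~\ref{sec:prelim} and~\ref{sec:setting} contain the preliminaries
and hypotheses. A priori bounds, convergence and the error estimate follow
in Sections~\ref{sec:bounds}, \ref{sec:conv} and~\ref{sec:rate}. The proofs
of Theorems~\ref{thm:conv} and~\ref{thm:rate} rely only on the two lemmas of
Section~\ref{sec:prelim}.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\overline B(p;r)$ for a closed Euclidean ball, $d_C$ for the
distance to $C$, $\proj_C$ for the metric projection, $\|\cdot\|_\infty$ for
the norm of $L^\infty(0,T;\R^n)$, and $s_+:=\max\{s,0\}$. For $x\in C$, the
normal cone $N_C(x)$ consists of the vectors $v$ with
$\langle v,z-x\rangle\le0$ for all $z\in C$. The tangent cone $T_C(x)$ is
the closed cone generated by $C-x$. A point $\widehat x\in C$ equals
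$\proj_Cy$ exactly when $y-\widehat x\in N_C(\widehat x)$.

\begin{lemma}[Approximate projections]\label{lem:proj}
Let $x\in C$ and $\|x-y\|^2\le d_C(y)^2+\varepsilon$. Then
$\|x-\proj_Cy\|\le\sqrt\varepsilon$, and
\begin{equation}\label{eq:fejer}
\|x-z\|\le\|y-z\|+\sqrt\varepsilon\qquad\text{for all }z\in C .
\end{equation}
\end{lemma}

\begin{proof}
Put $\widehat x:=\proj_Cy$. Since $y-\widehat x\in N_C(\widehat x)$, we have
$\|z-\widehat x\|^2+d_C(y)^2\le\|z-y\|^2$ for all $z\in C$. The choice $z=x$
gives the first claim. The same inequality gives
$\|\widehat x-z\|\le\|y-z\|$, and~\eqref{eq:fejer} follows by the triangle
inequality.
\end{proof}

\begin{lemma}[Speed of a solution]\label{lem:speed}
Let a curve $x$ in $C$ be differentiable at an interior time $t$, and let
$w-\dot x(t)\in N_C(x(t))$. Then $\|\dot x(t)\|\le\|w\|$ and
$\dot x(t)=\proj_{T_C(x(t))}w$.
\end{lemma}

\begin{proof}
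The function $s\mapsto\langle w-\dot x(t),x(s)\rangle$ is maximal at $s=t$.
Hence $\langle w-\dot x(t),\dot x(t)\rangle=0$, which gives the norm bound.
It also gives $\langle w-\dot x(t),v-\dot x(t)\rangle\le0$ for all
$v\in T_C(x(t))$. As $\dot x(t)\in T_C(x(t))$, this characterizes the
projection.
\end{proof}

\section{Setting and assumptions}\label{sec:setting}

\paragraph{Standing assumption.}
The map $F$ is upper semicontinuous on $C$ and has nonempty compact convex
values. In particular, it is bounded on compact subsets of $C$.

\paragraph{The canonical setting.}
This term refers to the following situation from~\cite{CS}. The operator
$A$ is maximally monotone, $\dom A$ has nonempty interior and closure $C$,
and $f:C\to\R^n$ is continuous. Let $A_0(x)$ be the set of finite limits of
$A(z_j)$, where $z_j\to x$ through interior points of $\dom A$ at which $A$
is single-valued. Let $G(x)$ be the closed convex hull of $A_0(x)$. Then
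$A=G+N_C$ by~\cite[Theorem~12.67]{RW}. One assumes that $G$ is upper
semicontinuous on $C$ with nonempty bounded values, and sets $F:=f-G$. The
standing assumption then holds, and~\eqref{P} is the inclusion
$\dot x\in f(x)-A(x)$.

\paragraph{Further assumptions.}
The next three conditions are imposed only where stated. \emph{Linear
growth} means that, for some $a,b\ge0$,
\begin{equation}\tag{L}\label{L}
\|w\|\le a+b\|x\|,\qquad x\in C,\ w\in F(x).
\end{equation}
\emph{Dissipativity at $p\in\R^n$} means that, for some $\gamma>0$ and
$M_p\ge0$,
\begin{equation}\tag{D}\label{D}
\langle x-p,\proj_{T_C(x)}w\rangle\le M_p-\gamma\|x-p\|^2,
\qquad x\in C,\ w\in F(x).
\end{equation}
In~\cite{CS} this is required only outside a ball. Since $F$ is bounded
inside the ball, the two versions agree after $M_p$ is enlarged. Finally,
$F$ is \emph{one-sided Lipschitz} on $K\subset C$ with constant $\ell$ if
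\begin{equation}\tag{OSL}\label{OSL}
\langle w-w',x-x'\rangle\le\ell\|x-x'\|^2,
\qquad x,x'\in K,\ w\in F(x),\ w'\in F(x').
\end{equation}
In the canonical setting $G\subset A$ is monotone, so any Lipschitz constant
of $f$ on $K$ can serve as $\ell$. In that setting the projection
in~\eqref{D} can also be dropped.

\begin{lemma}[Dissipativity of the drift]\label{lem:raw}
In the canonical setting, \eqref{D} implies
$\langle x-p,w\rangle\le M_p-\gamma\|x-p\|^2$ for all $x\in C$ and
$w\in F(x)$.
\end{lemma}

\begin{proof}
At interior points the tangent cone is $\R^n$. The inequality therefore
holds at each point $z_j$ in the definition of $A_0(x)$, with
$w=f(z_j)-A(z_j)$. In the limit it holds at $x$ for all
$w\in f(x)-A_0(x)$. Being affine in $w$, it extends to the closed convex
hull $F(x)$.
\end{proof}

\section{A priori bounds for solutions and nodes}\label{sec:bounds}

The discrete bounds of this section come from~\eqref{eq:fejer} with $z=p$.

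\begin{proposition}[Growth bounds]\label{prop:bounds}
Let $x$ solve~\eqref{P} on $[0,T]$, and let $(x_k)$ be a run on $[0,T]$.
\par\smallskip\noindent\textnormal{(i)} Under~\eqref{L}, for $p\in C$ and
$c:=a+b\|p\|$,
\[
\|x(t)-p\|\le e^{bT}\bigl(\|x(0)-p\|+cT\bigr),\qquad
\|x_k-p\|\le e^{bT}\bigl(\|x_0-p\|+cT+S\bigr).
\]
\textnormal{(ii)} Under~\eqref{D},
$\|x(t)-p\|^2\le e^{-2\gamma t}\|x(0)-p\|^2+(1-e^{-2\gamma t})M_p/\gamma$.
\end{proposition}

\begin{proof}
Under~\eqref{L}, Lemmas~\ref{lem:speed} and~\ref{lem:proj} give
\[
\|\dot x\|\le c+b\|x-p\|,\qquad
\|x_{k+1}-p\|\le(1+bh_k)\|x_k-p\|+ch_k+\sqrt{\varepsilon_k}.
\]
Under~\eqref{D}, Lemma~\ref{lem:speed} gives
$\frac{d}{dt}\|x-p\|^2\le2M_p-2\gamma\|x-p\|^2$. Gr\"onwall's inequality
turns these into the three bounds.
\end{proof}

Under dissipativity, each step absorbs a projection error proportional to
its length. Only the excess accumulates.

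\begin{theorem}[Confinement]\label{thm:conf}
In the canonical setting, assume~\eqref{D} at some $p\in C$. Let $R>0$
satisfy $d:=\gamma R^2-M_p>0$, let $\Delta\ge0$, and let $B$ bound $F$ on
$K:=C\cap\overline B(p;R+\Delta)$. If a finite or infinite run satisfies
\[
\|x_0-p\|\le R,\qquad 2\gamma h_k\le1,\qquad B^2h_k\le d,\qquad
\sum_k\Bigl(\sqrt{\varepsilon_k}-\frac{d\,h_k}{2R}\Bigr)_+\le\Delta ,
\]
then its nodes, and hence the segments joining them, lie in $K$.
\end{theorem}

\begin{proof}
Put $r_k:=R+\sum_{i<k}(\sqrt{\varepsilon_i}-d\,h_i/(2R))_+\le R+\Delta$. We
show by induction that $\|x_k-p\|\le r_k$. Assume this for some $k$, and
write $r:=r_k$ and $d':=\gamma r^2-M_p$. Since $r\ge R$, we have $d'\ge d$
and $d'/r\ge d/R$. By Lemma~\ref{lem:raw},
\[
\|y_{k+1}-p\|^2\le(1-2\gamma h_k)r^2+2h_kM_p+h_k^2B^2\le r^2-h_kd'.
\]
Thus $\|y_{k+1}-p\|\le r-h_kd'/(2r)\le r-h_kd/(2R)$, and~\eqref{eq:fejer}
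gives $\|x_{k+1}-p\|\le r_{k+1}$.
\end{proof}

With $\Delta=0$, this theorem and Proposition~\ref{prop:bounds}(ii) contain
the uniform-in-time confinement of \cite[Theorem~4.5]{CS}. Indeed, the
thresholds imposed there imply $2\gamma h_k\le1$, $B^2h_k\le d/2$ and
$\sqrt{\varepsilon_k}\le d\,h_k/(4R)$.

\begin{remark}[Centers outside $C$]
For any $p\in\R^n$, with $y:=y_{k+1}$ and $\widehat x:=\proj_Cy$, the normal
inequality at $\widehat x$ and $\|w_k\|\le B$ give
\[
\|\widehat x-p\|^2-\|y-p\|^2\le2\langle y-\widehat x,p-\widehat x\rangle
\le2\langle y-\widehat x,p-\proj_Cp\rangle\le2h_kB\,d_C(p).
\]
Since $\|x_{k+1}-\widehat x\|\le\sqrt{\varepsilon_k}$, the same induction
works with $M_p+B\,d_C(p)$ in place of $M_p$. For $p=0$ and $\Delta=0$, this
yields confinement under the compatibility condition of
\cite[Theorem~4.7]{CS}.
\end{remark}

\section{Convergence of the scheme}\label{sec:conv}

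\subsection{Finite horizons}

Consider runs on $[0,T]$ indexed by $\nu\in\mathbb N$, with
\begin{equation}\label{eq:refine}
\bar h_\nu\to0,\qquad S_\nu\to0,\qquad X_\nu(0)\to\xi\in C .
\end{equation}
By~\eqref{eq:SE}, the middle condition holds whenever $E_\nu\to0$. For each
run put
\[
\widehat x_{k+1}:=\proj_Cy_{k+1},\qquad
\eta_k:=\frac{y_{k+1}-\widehat x_{k+1}}{h_k}\in N_C(\widehat x_{k+1}),\qquad
\rho_k:=\frac{x_{k+1}-\widehat x_{k+1}}{h_k}.
\]
Let $w^\nu,\eta^\nu,\rho^\nu$ be the step functions with values
$w_k,\eta_k,\rho_k$ on $[t_k,t_{k+1})$, so that
$\dot X_\nu=w^\nu-\eta^\nu+\rho^\nu$. Since $x_k\in C$, we have
$\|\eta_k\|\le\|w_k\|$. Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:rho}
\|\rho^\nu\|_{L^1}\le S_\nu,\qquad
\|\rho^\nu\|_{L^2}^2\le E_\nu,\qquad
\|\rho^\nu\|_\infty^2\le Q_\nu .
\end{equation}

\begin{theorem}[Convergence]\label{thm:conv}
Assume~\eqref{eq:refine}, and let all nodes lie in a compact set
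$K\subset C$. Then every subsequence has a further subsequence along which
$X_\nu\to x$ uniformly and $(w^\nu,\eta^\nu)\to(w,\eta)$ weakly-$*$ in
$L^\infty$. Here $x:[0,T]\to K$ is Lipschitz, $x(0)=\xi$, and
\[
\dot x=w-\eta,\qquad w\in F(x),\qquad\eta\in N_C(x)\qquad\text{a.e.}
\]
Thus $\{X_\nu\}$ is relatively compact in $C([0,T];\R^n)$, and $x$
solves~\eqref{P}. Along the same subsequence, the scaled corrections
$\rho^\nu-\eta^\nu$ tend to $-\eta$ weakly in $L^2$ if $E_\nu\to0$, and
weakly-$*$ in $L^\infty$ if $\sup_\nu Q_\nu<\infty$.
\end{theorem}

\begin{proof}
Let $M$ bound $F$ on $K$.

\textbf{Step~1}. \emph{Limits of the primitives.}
The functions $W_\nu(t):=\int_0^tw^\nu$ and $H_\nu(t):=\int_0^t\eta^\nu$ are
$M$-Lipschitz, and $\|X_\nu-X_\nu(0)-W_\nu+H_\nu\|_\infty\le S_\nu$
by~\eqref{eq:rho}. The Arzel\`a--Ascoli theorem gives a subsequence along
which $W_\nu\to W$, $H_\nu\to H$ and $X_\nu\to x:=\xi+W-H$ uniformly, with
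$W$ and $H$ again $M$-Lipschitz. Each $x(t)$ is a limit of nodes and so
belongs to $K$. Put $w:=\dot W$ and $\eta:=\dot H$.

For a bounded sequence in $L^\infty$, uniform convergence of the primitives
implies weak-$*$ convergence, because step functions are dense in $L^1$.
Together with~\eqref{eq:rho}, this gives all the weak limits in the
statement.

\textbf{Step~2}. \emph{Averaging.}
Fix $s\in(0,T)$ at which $W$ and $H$ are differentiable. For $z\in C$ and
$\delta>0$, consider the closed convex set
\[
D:=\bigl\{(u,v):d_{F(x(s))}(u)\le\delta,\
\langle v,z-x(s)\rangle\le\delta\bigr\}.
\]
There is $r>0$ such that $(w_k,\eta_k)\in D$ whenever $x_k$ and
$\widehat x_{k+1}$ lie in $\overline B(x(s);r)$. This follows from the upper
semicontinuity of $F$ at $x(s)$ and from
\[
\langle\eta_k,z-x(s)\rangle\le\langle\eta_k,\widehat x_{k+1}-x(s)\rangle\le Mr .
\]
Let $t\in(s,T]$ satisfy $2M(t-s)<r$. The curve $x$ is $2M$-Lipschitz, and
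$\|\widehat x_{k+1}-x_k\|\le Mh_k$ by~\eqref{eq:fejer} with $\varepsilon=0$.
Hence, for every cell meeting $[s,t]$, both $x_k$ and $\widehat x_{k+1}$ lie
within
\[
\|X_\nu-x\|_\infty+2M(t-s)+3M\bar h_\nu
\]
of $x(s)$. For large $\nu$ this is less than $r$, so the mean of
$(w^\nu,\eta^\nu)$ over $[s,t]$ belongs to $D$. Letting $\nu\to\infty$, we
obtain
\[
\Bigl(\frac{W(t)-W(s)}{t-s},\frac{H(t)-H(s)}{t-s}\Bigr)\in D .
\]
Letting $t\downarrow s$ gives $(w(s),\eta(s))\in D$. Since $z$ and $\delta$
were arbitrary, $w(s)\in F(x(s))$ and $\eta(s)\in N_C(x(s))$.
\end{proof}

\subsection{Global well-posedness}

Let $x,\tilde x$ be solutions with values in a set on which~\eqref{OSL}
holds. As $N_C$ is monotone,
$\frac{d}{dt}\|x-\tilde x\|^2\le2\ell\|x-\tilde x\|^2$ almost everywhere.
Therefore
\begin{equation}\label{eq:stab}
\|x(t)-\tilde x(t)\|\le e^{\ell t}\|x(0)-\tilde x(0)\| .
\end{equation}

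\begin{corollary}[Existence, uniqueness and stability]\label{cor:wp}
In the canonical setting, assume either~\eqref{L}, or~\eqref{D} at some
$p\in C$.
\par\smallskip\noindent\textnormal{(i)} The nodes of any family
satisfying~\eqref{eq:refine} lie in a compact subset of $C$, so
Theorem~\ref{thm:conv} applies. In particular, \eqref{P} has a solution on
every $[0,T]$ from every $\xi\in C$.
\par\smallskip\noindent\textnormal{(ii)} If $f$ is locally Lipschitz, there
is a unique solution on $[0,\infty)$ from each $\xi\in C$. Solutions obey
Proposition~\ref{prop:bounds}. Any two satisfy~\eqref{eq:stab} as long as
they stay in a set on which $f$ is $\ell$-Lipschitz.
\end{corollary}

\begin{proof}
Under~\eqref{L}, the nodes are bounded by Proposition~\ref{prop:bounds}(i).
Under~\eqref{D}, take $\Delta=1$ and $R\ge\sup_\nu\|X_\nu(0)-p\|$ with
$\gamma R^2>M_p$. Theorem~\ref{thm:conf} applies for all large $\nu$, and
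the other runs contribute finitely many nodes. Runs from $\xi$ with exact
projections and $\bar h_\nu\to0$ then give existence.

For~(ii), two solutions on $[0,T]$ lie in a compact set, on which $f$ is
Lipschitz. So~\eqref{eq:stab} gives uniqueness on every $[0,T]$, and these
solutions fit together on $[0,\infty)$.
\end{proof}

\section{Error estimates}\label{sec:rate}

We now apply~\eqref{eq:fejer} with $z=x(t_{k+1})$. A negative constant
in~\eqref{OSL} can be replaced by zero, so we take $\ell\ge0$.

\begin{theorem}[Trajectory error]\label{thm:rate}
Suppose that, on a set $K\subset C$, the map $F$ is bounded by $M$ and
satisfies~\eqref{OSL} with $\ell\ge0$. Then every run on $[0,T]$ with nodes
in $K$ and every solution $x:[0,T]\to K$ satisfy
\begin{align}
\|X-x\|_\infty
&\le e^{\ell T}\Bigl(\|x_0-x(0)\|+S
+3M\bigl(\textstyle\sum_kh_k^2\bigr)^{1/2}\Bigr)\label{eq:rate}\\
&\le e^{\ell T}\|x_0-x(0)\|+e^{(2\ell+1)T/2}\sqrt{9M^2T\bar h+E}.
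\label{eq:rateE}
\end{align}
\end{theorem}

\begin{proof}
Put $\delta_k:=\|x_k-x(t_k)\|$. By Lemma~\ref{lem:speed}, $x$ is
$M$-Lipschitz.

\textbf{Step~1}. \emph{The predictor.}
Fix $k$ and write $h:=h_k$. For $0\le\tau\le h$, let
\[
u(\tau):=x_k-x(t_k+\tau),\qquad g(\tau):=w_k-\dot x(t_k+\tau).
\]
Then $\|u\|\le\delta_k+M\tau$ and $\|g\|\le2M$. For almost every $\tau$
there is $w\in F(x(t_k+\tau))$ such that $w-\dot x$ is normal to $C$ at
$x(t_k+\tau)$. Since $x_k\in C$, we have $\langle w-\dot x,u\rangle\le0$,
and so $\langle g,u\rangle\le\langle w_k-w,u\rangle\le\ell\|u\|^2$. The
curve $\tau\mapsto u+\tau w_k$ has derivative $g$ and runs from $x_k-x(t_k)$
to $y_{k+1}-x(t_{k+1})$. Hence
\begin{align*}
\|y_{k+1}-x(t_{k+1})\|^2
&=\delta_k^2+2\int_0^h\langle g,u+\tau w_k\rangle\,d\tau\\
&\le\delta_k^2+2\int_0^h\bigl(\ell(\delta_k+M\tau)^2+2M^2\tau\bigr)\,d\tau\\
&=(1+2\ell h)\delta_k^2+2\ell Mh^2\delta_k+\bigl(2+\tfrac23\ell h\bigr)M^2h^2\\
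&\le(1+\ell h)^2\bigl(\delta_k^2+3M^2h^2\bigr),
\end{align*}
where the last line uses $2\ell Mh^2\delta_k\le\ell^2h^2\delta_k^2+M^2h^2$.

\textbf{Step~2}. \emph{Correction and summation.}
Apply~\eqref{eq:fejer} with $z=x(t_{k+1})$, and use
$1+\ell h\le e^{\ell h}$. The numbers $\sigma_k:=e^{-\ell t_k}\delta_k$ then
satisfy
\[
\sigma_{k+1}\le\bigl(\sigma_k^2+3M^2h_k^2\bigr)^{1/2}+\sqrt{\varepsilon_k}.
\]
For $r\ge0$, the triangle inequality in $\R^2$ gives
$((r+s)^2+c^2)^{1/2}\le r+(s^2+c^2)^{1/2}$. By induction,
\[
\sigma_k\le\delta_0+\sum_{i<k}\sqrt{\varepsilon_i}
+\Bigl(3M^2\sum_{i<k}h_i^2\Bigr)^{1/2}.
\]
For $t\in[t_k,t_{k+1}]$, the point $X(t)$ lies on the segment
$[x_k,x_{k+1}]$, so
$\|X(t)-x(t)\|\le\max\{\delta_k,\delta_{k+1}\}+Mh_k$. As $\sqrt3+1<3$, this
proves~\eqref{eq:rate}. Finally, \eqref{eq:rateE} follows
from~\eqref{eq:SE}, from $\sum_kh_k^2\le T\bar h$, and from
\[
3M\sqrt{T\bar h}+\sqrt{TE}\le\sqrt{1+T}\,\sqrt{9M^2T\bar h+E}
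\le e^{T/2}\sqrt{9M^2T\bar h+E}.\qedhere
\]
\end{proof}

In place of the last term of~\eqref{eq:rateE}, \cite[Theorem~6.1]{CS} has
\[
e^{(4\ell+1)T/2}\sqrt{(9+8\ell T)M^2T\bar h+(1+3T+8\ell T^2)E},
\]
which is at least as large. That theorem therefore follows with its stated
constants, its uniqueness assertion being~\eqref{eq:stab}.

\begin{corollary}[Convergence of the whole family, with a rate]\label{cor:rate}
Under the hypotheses of Corollary~\ref{cor:wp}, consider a family
satisfying~\eqref{eq:refine}. There is a compact set $K\subset C$ containing
all nodes and all solutions on $[0,T]$ from $\xi$. Suppose that~\eqref{OSL}
holds on such a set, as it does when $f$ is locally Lipschitz. Then the
solution $x$ from $\xi$ is unique, every run
satisfies~\eqref{eq:rate}--\eqref{eq:rateE} with the same $M$ and $\ell$,
and $X_\nu\to x$ uniformly. If $X_\nu(0)=\xi$ for all $\nu$, the error is
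$O\bigl(\sqrt{\bar h_\nu+E_\nu}\bigr)$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:wp}(i) and Proposition~\ref{prop:bounds} provide $x$ and
$K$. Apply~\eqref{eq:stab} and Theorem~\ref{thm:rate} on $K$.
\end{proof}

\begin{remark}[Sharpness]
For $C=\R$, $F=\{0\}$ and $x_0=x(0)$, the run
$x_{k+1}=x_k+\sqrt{\varepsilon_k}$ has error exactly $S$. Thus no condition
on the tolerances weaker than $S_\nu\to0$ ensures convergence of all runs.
This condition is strictly weaker than $E_\nu\to0$: on a uniform mesh, a
single nonzero tolerance $\varepsilon_0=\bar h$ gives $S=\sqrt{\bar h}$ and
$E=1$.

The mesh term in~\eqref{eq:rate} is optimal up to an absolute factor, over
all fields allowed by the theorem. Take $C=\R^2$, $N$ equal steps, zero
tolerances, and $F(x)=\{(\sqrt N/T)Jx\}$, where $J$ is the rotation by
$\pi/2$. From a common initial unit vector, $\|x(t)\|=1$ and
$\|x_k\|=(1+1/N)^{k/2}$, so the error is at least $\sqrt2-1$. With
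$K=\overline B(0;2)$, $M=2\sqrt N/T$ and $\ell=0$, the right-hand side
of~\eqref{eq:rate} equals $6$.
\end{remark}

\section{Conclusions}

The confinement and error estimates at a feasible center use the correction
step only through feasibility and~\eqref{eq:fejer}. They therefore hold for
any feasible correction with that property. The convergence theorem needs
only compactness and almost everywhere differentiability of Lipschitz
functions. Convexity of $C$ is essential for~\eqref{eq:fejer}, and the
argument as given does not cover the moving nonconvex sets
of~\cite{GV,GLV}.

\end{document}
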